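# Partial Cover without the LMP Property: A Tight Bound under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

Könemann, Parekh and Segev showed how to turn a prize-collecting set cover algorithm that is Lagrangian multiplier preserving with factor $r$ ($r$-LMP) into a $(\frac43+\epsilon)r$-approximation for generalized partial cover. We determine what remains of this reduction when the prize-collecting algorithm is only an ordinary $r$-approximation. Assuming the Exponential Time Hypothesis (ETH), the best possible factor for every rational $r>1$ is
$$r+\frac{r\ln r}{r-1}.$$
We construct set systems on which the prize-collecting problem has a polynomial-time $r$-approximation for all penalties, while under ETH no smaller factor is achievable, either for unit-profit partial cover or by an LMP algorithm. A black-box algorithm attains this factor up to $1+\epsilon$ on every explicitly given system. Both bounds extend to guarantees that interpolate between ordinary and LMP approximation.

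We also show that the $\frac43$ theorem depends on being able to delete expensive sets before calling the LMP algorithm. Without this ability, the optimal factor under ETH is $r+1$.

**Keywords:** Partial cover, prize-collecting problems, Lagrangian relaxation, hardness of approximation.

## 1 Introduction

A weighted set system $(U,\mathcal S,c)$ gives rise to two problems in which elements may stay uncovered. Write $\mathrm{unc}(\mathcal F)$ for the set of elements missed by a collection $\mathcal F\subseteq\mathcal S$. In *generalized partial cover* we are given profits $p:U\to\mathbb Q_+$ and a bound $P$, and seek a cheapest collection that covers a profit of at least $P$. In *prize-collecting set cover* we are given penalties $\pi:U\to\mathbb Q_+$, and minimize $c(\mathcal F)+\pi(\mathrm{unc}(\mathcal F))$. We denote this minimum by $\mathrm{OPT}(\pi)$.

Könemann, Parekh and Segev [12] reduced the first problem to the second. Their subroutine must be $r$-LMP, meaning that for every $\pi$ its output satisfies $c(\mathcal F)+r\pi(\mathrm{unc}(\mathcal F))\le r\cdot\mathrm{OPT}(\pi)$. They identify this requirement as the main limitation of the method, and recall a question of Chudak, Roughgarden and Williamson [4] about more widely applicable forms of Lagrangian relaxation. They then design LMP algorithms for several problems, one at a time. We ask whether this effort can be avoided in general, and at what price.

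### 1.1 The results

**Preliminaries.** For rationals $a,b\ge1$, an *$(a,b)$-algorithm* returns, for every penalty function $\pi$, a collection $\mathcal F$ with
$$\frac{c(\mathcal F)}a+\frac{\pi(\mathrm{unc}(\mathcal F))}b\le\mathrm{OPT}(\pi).$$
Thus, an $r$-LMP algorithm is an $(r,1)$-algorithm, and an ordinary $r$-approximation is an $(r,r)$-algorithm. The range $1\le b\le a$ interpolates between them.

All algorithms are deterministic, and sets are listed explicitly. A family of set systems *has* an $(a,b)$-algorithm if a single polynomial-time algorithm serves all its members. The family is *closed under cost caps* if deleting from a member all sets whose cost exceeds a threshold yields another member. Let
$$\phi(b)=\frac{b\ln b}{b-1},\qquad \phi(1)=1 .$$
For $b>1$ we have $1<\phi(b)<1+\ln b<b$.

**The main result.** Our lower bound applies to all polynomial-time algorithms, however they use the subroutine.

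**Theorem 1.** *Let $a\ge b>1$ be rational. There is a family of weighted set systems, closed under cost caps, that has an $(a,b)$-algorithm and the following property. Assuming ETH, for no $\rho<a+\phi(b)$ does the family admit a polynomial-time $\rho$-approximation for unit-profit partial cover, or a polynomial-time $\rho$-LMP algorithm.*

The bound is matched by an algorithm that needs no closure assumption.

**Theorem 2.** *Let $a,b\ge1$ be rational. Given an $(a,b)$-algorithm for $(U,\mathcal S,c)$ and $\epsilon>0$, generalized partial cover on this system can be approximated within $(1+\epsilon)(a+\phi(b))$. There is also an LMP algorithm with this factor. The running time and the number of subroutine calls are polynomial in the input length and $1/\epsilon$.*

Under ETH, an ordinary $r$-approximation with $r>1$ is therefore worth exactly $r+\phi(r)$. This quantity tends to $2$ as $r$ decreases to $1$, and exceeds $\frac43r$ for all $1<r\le6$. In this range the conclusion of [12] fails without the LMP property. For $r\ge7$ we have $r+\phi(r)<\frac43r$, so a better factor than that of [12] follows from a weaker subroutine.

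**The role of preprocessing.** Theorem 1 of [12] assumes an LMP algorithm for the given system. Its proof first deletes all sets that are more expensive than certain guessed ones, and then calls that algorithm on what remains. It thus uses closure under cost caps. All applications in [12] have this property, and it cannot be omitted.

**Theorem 3.** *For every rational $r\ge1$ there is a family of weighted set systems that has an $r$-LMP algorithm, and on which, assuming ETH, unit-profit partial cover has no polynomial-time $\rho$-approximation for any $\rho<r+1$.*

This family is not closed under cost caps. The bound is tight by Theorem 2, and exceeds $\frac43r$ when $r<3$. For $r=1$, every prize-collecting instance in the family is solved exactly in polynomial time, yet partial cover is hard to approximate within $2-\epsilon$.

### 1.2 Earlier work and techniques

The closest lower bound is due to Mestre [15]. He proved that $\frac43r$ is optimal for algorithms that call an $r$-LMP subroutine with penalties $\lambda p$ and use only the sets it returns. His bound is unconditional, but does not apply to algorithms that inspect other sets, as ours does. We borrow his division into a core that must be covered and further elements of which a fraction is needed. For prize-collecting Steiner forest, Könemann et al. [11] showed that no LMP factor below $4$ is possible relative to the natural LP.

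On the algorithmic side, Inamdar and Varadarajan [9] turned an LP-based $\beta$-approximation for full cover, on a deletion-closed family, into a $(2\beta+2)$-approximation for partial cover. Chekuri, Quanrud and Zhang [3] improved this to $\frac{\mathrm e}{\mathrm e-1}(\beta+1)$. Like theirs, our algorithm supplements the output of a subroutine by rounding a fractional cover. However, our subroutine need not be LP-based. We combine it with the LP by the ellipsoid technique of Carr and Vempala [2], and finish by pipage rounding [1].

The hard systems use the partition gadgets of Lund and Yannakakis [13] and Feige [5], in a parameterized setting as in Manurangsi [14]. We also use Khot's smooth projection games [10], and extract labels from Fourier coefficients in the spirit of Håstad [8].

The main difficulty is that the hard systems must be *easy* for every penalty function, including those that reveal part of a hidden solution. We show that a penalty function singles out only boundedly many labels per vertex, and these can be searched exhaustively. Every other label behaves as if it were independent of the penalties. Such labels can be replaced by substitutes at a loss of $a$ in cost and $b$ in penalty.

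## 2 The Partial Cover Algorithm

This section proves Theorem 2. Put $T(y)=-\ln(1-y)/y$ for $0<y<1$, and $T(0)=1$. Then $\phi(b)=T(1-1/b)$. The function $T$ is increasing, whereas $(1-y)T(y)=1-\sum_{i\ge1}\frac{y^i}{i(i+1)}$ is decreasing.

### 2.1 Preliminaries

Let $Z=p(U)-P$ be the profit that may stay uncovered. Fix an optimal solution, of cost OPT, which we may assume to be nonempty. We guess its most expensive set $S_0$, buy it, and reset the profits of its elements to zero. Let $\mathcal S'=\{S:c(S)\le c(S_0)\}$, and let $\mathcal O\subseteq\mathcal S'$ be the rest of the optimal solution. Then $p(\mathrm{unc}(\mathcal O))\le Z$.

If $c(\mathcal O)=0$, then $S_0$ together with all zero-cost sets is optimal, and we keep this collection as a candidate. Otherwise we guess $K$ with $c(\mathcal O)\le K\le(1+\epsilon)c(\mathcal O)$. There are polynomially many guesses, and we return the cheapest feasible solution found. The subroutine is always run on the whole of $\mathcal S$.

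### 2.2 Obtaining a distribution over solutions

The following program has a variable $q_{\mathcal F}$ for each $\mathcal F\subseteq\mathcal S$, a variable $x_S$ for each $S\in\mathcal S'$, and a variable $z_e$ for each $e\in U$. All variables are nonnegative.
$$
\begin{aligned}
\text{minimize}\quad&\sum_{\mathcal F}c(\mathcal F)q_{\mathcal F}&&\text{(P)}\\
\text{subject to}\quad&\sum_{S\in\mathcal S':\,e\in S}x_S+z_e\ge1,\qquad\sum_{\mathcal F:\,e\in\mathrm{unc}(\mathcal F)}q_{\mathcal F}\le bz_e&&\forall e\in U\\
&\sum_{\mathcal F}q_{\mathcal F}=1,\qquad\sum_ep(e)z_e\le Z,\qquad\sum_{S\in\mathcal S'}c(S)x_S\le K
\end{aligned}
$$

**Lemma 4.** *For correct guesses, a feasible solution to* (P) *of value at most $(1+\epsilon)aK$ and of polynomial support can be found in polynomial time.*

*Proof.* The dual maximizes $\theta+u(U)-\beta Z-\alpha K$ over $\theta\in\mathbb R$ and $u,\pi,\alpha,\beta\ge0$, subject to
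$$u(S)\le\alpha c(S)\quad\forall S\in\mathcal S',\qquad u_e+b\pi_e\le\beta p(e)\quad\forall e\in U,$$
$$\theta\le c(\mathcal F)+\pi(\mathrm{unc}(\mathcal F))\quad\forall\mathcal F\subseteq\mathcal S.\tag{2.1}$$
Add the constraint that the objective is at least $(1+\epsilon)aK$, and consider a point satisfying all constraints other than (2.1). With $U_0=\mathrm{unc}(\mathcal O)$, we have
$$u(U)\le\alpha K+u(U_0)\le\alpha K+\beta Z-b\pi(U_0).$$
Hence $\theta>aK+b\pi(U_0)$. On the other hand, the subroutine applied to the penalties $\frac ba\pi$ returns $\mathcal F$ with
$$c(\mathcal F)+\pi(\mathrm{unc}(\mathcal F))\le a\cdot\mathrm{OPT}(\tfrac ba\pi)\le aK+b\pi(U_0).$$
This $\mathcal F$ violates (2.1).

We can therefore separate every point from the polyhedron, and the ellipsoid method [6] proves it empty using polynomially many constraints of type (2.1). The dual restricted to these constraints is feasible, as it contains the origin, and its optimum is below $(1+\epsilon)aK$. It remains to solve (P) restricted to the corresponding variables. If separation ever fails, the guess is wrong and we abandon it. ∎

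We may assume that $z_e\le1$. Put $y_e=1-z_e$, and let $\mathcal F$ be drawn according to $q$. Then $\Pr[e\in\mathrm{unc}(\mathcal F)]\le b(1-y_e)$.

### 2.3 Repairing a random solution

Let $Z_0=\sum_ep(e)(1-y_e)\le Z$. For $\mathcal F$ in the support of $q$, let $t(\mathcal F)$ be the least $t\ge0$ such that
$$\sum_{e\in\mathrm{unc}(\mathcal F)}p(e)\exp(-ty_e)\le Z_0.\tag{2.2}$$
Such a $t$ exists: $\mathcal F$ misses no element with $y_e=1$, and every other element satisfies $\exp(-ty_e)\le1-y_e$ for large $t$. We will see that $\mathcal F$ can be made feasible for an extra cost of about $t(\mathcal F)K$. The next two lemmas bound the mean of $t(\mathcal F)$.

**Lemma 5.** *Let $\tau\ge0$ be a finitely supported random variable with mean $\phi(b)$. There is a function $w$, with $w(0)=0$ and $w(t)>0$ for $t>0$, such that for every $y\in[0,1]$ and every event $A$ of probability at most $b(1-y)$,*
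$$\mathbb E[w(\tau)\exp(-\tau y)\mathbf 1_A]\le(1-y)\,\mathbb E[w(\tau)].$$

*Proof.* The cases $y=0$ and $y=1$ are trivial. Let $y_0=1-1/b$. It suffices to treat $y\ge y_0$. Indeed, at $y=y_0$ the event $A$ may be the whole space, and convexity of $y\mapsto\mathbb E[w(\tau)\exp(-\tau y)]$ then gives the claim on $[0,y_0]$.

Suppose first that $b\ge\mathrm e$. Let $w(t)=\mathrm e\,y_0t$ when $y_0t\le1$, and $w(t)=\exp(y_0t)$ otherwise. This function is convex and at most $\exp(y_0t)$. Since $y_0\phi(b)=\ln b\ge1$, Jensen's inequality gives $\mathbb E[w(\tau)]\ge b$. For $y\ge y_0$, the left side is thus at most $\Pr[A]\le(1-y)\mathbb E[w(\tau)]$.

Now suppose that $b<\mathrm e$, and take $w(t)=t$. Let $\bar y=\min\{y,1-1/\mathrm e\}\ge y_0$ and $u=-\ln(1-\bar y)\in(0,1]$. The function $v\exp(-v)$ is concave and increasing on $[0,1]$, and decreasing afterwards. It therefore lies below its tangent at $u$, which is $\exp(-u)(u^2+(1-u)v)$. Substituting $v=\tau\bar y$ gives
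$$\tau\exp(-\tau y)\le\tau\exp(-\tau\bar y)\le(1-\bar y)\big(uT(\bar y)+(1-u)\tau\big).$$
Consequently,
$$\mathbb E[\tau\exp(-\tau y)\mathbf 1_A]\le(1-y)u\cdot b(1-\bar y)T(\bar y)+(1-\bar y)(1-u)\phi(b).$$
Here $b(1-\bar y)T(\bar y)\le b(1-y_0)T(y_0)=\phi(b)$. Moreover, $(1-\bar y)(1-u)=(1-y)(1-u)$, since either $\bar y=y$ or $u=1$. The right side is therefore at most $(1-y)\phi(b)$. ∎

**Lemma 6.** $\mathbb E[t(\mathcal F)]\le\phi(b)$.

*Proof.* Otherwise, scale $t(\mathcal F)$ by a constant smaller than $1$ to obtain a variable $\tau$ with mean $\phi(b)$. Whenever $\tau>0$, inequality (2.2) fails for $t=\tau$, by the minimality of $t(\mathcal F)$. Multiplying by $w(\tau)$ and taking expectations, we obtain
$$\sum_ep(e)\,\mathbb E\big[w(\tau)\exp(-\tau y_e)\mathbf 1_{e\in\mathrm{unc}(\mathcal F)}\big]>Z_0\,\mathbb E[w(\tau)].$$
This contradicts Lemma 5, summed over the elements with weights $p(e)$. ∎

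### 2.4 Deriving the approximation factor

Choose a rational $R$ with $(1+\epsilon)a+\phi(b)\le R\le(1+\epsilon)(a+\phi(b))$. By Lemmas 4 and 6, some $\mathcal F$ in the support of $q$ satisfies $c(\mathcal F)+t(\mathcal F)K\le RK$. We try all candidates.

For the right one, let $t=R-c(\mathcal F)/K\ge t(\mathcal F)$ and $\xi_S=\min\{1,tx_S\}$. The cost of $\xi$ is at most $tK$. Since $1-\xi_S\le\exp(-tx_S)$,
$$G(\xi):=\sum_{e\in\mathrm{unc}(\mathcal F)}p(e)\prod_{S\in\mathcal S':\,e\in S}(1-\xi_S)\le Z.$$
Raise the coordinates of zero-cost sets to $1$. While two coordinates are fractional, consider the segment along which one increases and the other decreases at constant total cost. The function $G$ is concave on this segment, so we can move to an endpoint without increasing it. Finally, round up the last fractional coordinate, paying at most $c(S_0)$.

Together with $\mathcal F$ and $S_0$, the selected sets form a feasible solution of cost at most
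$$2c(S_0)+RK\le2c(S_0)+(1+\epsilon)^2(a+\phi(b))(\mathrm{OPT}-c(S_0))\le(1+\epsilon)^2(a+\phi(b))\mathrm{OPT}.$$
The last step uses $a+\phi(b)\ge2$.

It remains to turn a $\rho$-approximation for generalized partial cover into an LMP algorithm. Let $\mathcal F^*$ be optimal for the penalties $\pi$, and guess $K$ with $c(\mathcal F^*)\le K\le(1+\epsilon)c(\mathcal F^*)$. Use $\pi$, scaled to integers, as profits. Call an integer $P$ *successful* if the approximation returns a solution of cost at most $\rho K$ for the bound $P$.

Binary search finds a successful $P$ such that $P+1$ is not successful. Every $P$ up to the profit covered by $\mathcal F^*$ is successful. Hence the solution found has cost at most $(1+\epsilon)\rho\,c(\mathcal F^*)$, and penalty at most that of $\mathcal F^*$. The best solution over all guesses is thus $(1+\epsilon)\rho$-LMP. Rescaling $\epsilon$ completes the proof of Theorem 2.

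## 3 Hard Set Systems

We now construct the families of Theorems 1 and 3 and prove their hardness. Their prize-collecting algorithms are given in Section 4. Each member of a family is presented together with the data from which it was built.

### 3.1 Projection games

A *projection game* $G$ consists of a bipartite multigraph $(V,W,E)$ without isolated vertices, in which all vertices of $V$ have the same degree. Each $v\in V$ has a nonempty label set $\Sigma_v$, and each edge $e=(v,w)$ has a map $f_e:\Sigma_v\to\Gamma$. An assignment of labels $\ell_v\in\Sigma_v$ and $g_w\in\Gamma$ satisfies $e$ if $f_e(\ell_v)=g_w$. The *value* of $G$ is the largest fraction of edges that can be satisfied. We write $n=|V|$.

We call $G$ *$\gamma$-smooth* if both of the following hold.

1. Any two distinct labels of a vertex $v$ have the same image on at most a $\gamma$ fraction of the edges at $v$.
2. For all $v$ and $w$, at most a $\gamma$ fraction of the edges at $w$ are incident to $v$.

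We rely on two published results.

- Guruswami, Lin, Ren, Sun and Wu [7] proved that, under ETH, there is an $\epsilon_0>0$ with the following property. No algorithm with running time $f(m)\cdot\mathrm{size}^{O(1)}$, for computable $f$, distinguishes satisfiable binary CSPs on $m$ variables from those of value below $1-\epsilon_0$.
- Rao [16] proved that for all $\epsilon',\delta>0$ there is a number of parallel repetitions, independent of the alphabets, that reduces the value of any projection game from at most $1-\epsilon'$ to at most $\delta$.

**Lemma 7.** *Assume ETH, and fix $\gamma,\delta>0$. No algorithm with running time $f(|E|)\cdot|G|^{O(1)}$, for computable $f$, distinguishes $\gamma$-smooth games of value $1$ from those of value at most $\delta$.*

*Proof.* Start with a CSP as above. Merge the constraints on each pair of variables into their conjunction. If they formed a fraction $\mu$ of all constraints, keep $\lfloor\mu\lceil2m^2/\epsilon_0\rceil\rfloor$ copies of it. This preserves satisfiability, leaves a gap of at least $\epsilon_0/2$, and bounds the number of constraints in terms of $m$.

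Form the game in which $V$ consists of the constraints, labeled by their satisfying assignments, and $W$ consists of the variables. (If some constraint has no satisfying assignment, we reject outright.) Its value is $1$ or at most $1-\epsilon_0/4$. Parallel repetition gives a game $G_1$, with sides $V_1$ and $W_1$, whose value is $1$ or at most $\delta$.

Next apply Khot's transformation [10] with $h=\lceil1/\gamma\rceil$. The new left vertices are the tuples in $V_1^h$, labeled coordinatewise. An edge at such a tuple selects an index $i$ and an edge $(v_i,w)$ of $G_1$. It leads to the tuple with $v_i$ replaced by $w$. Its map projects the $i$-th label and retains the others.

Two labels that differ in coordinate $i'$ can collide only if $i=i'$, which gives condition 1. Value $1$ is preserved. Fixing $i$ and the other coordinates leaves a copy of $G_1$, so the value does not increase.

Finally, replace each left vertex by $h$ copies, each with all of its edges. This preserves the value and gives condition 2. Every step takes polynomial time, and the final number of edges is bounded by a computable function of $m$. ∎

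A random *$k$-star* is obtained by choosing $w\in W$ with probability proportional to its degree, and then $k$ independent uniform edges $e_1,\dots,e_k$ at $w$. Let $v_i$ be the endpoint of $e_i$ in $V$. Each $v_i$ is uniform in $V$, and given $v_i$, the edge $e_i$ is uniform among the edges at $v_i$.

Suppose that each $v$ is given a possibly empty set of selected labels. A star is *matched* if $f_{e_i}(\ell)=f_{e_{i'}}(\ell')$ for two positions $i\ne i'$ and some selected labels $\ell$ of $v_i$ and $\ell'$ of $v_{i'}$.

**Lemma 8.** *(i) If $G$ has value at most $\delta$ and each vertex has at most $m$ selected labels, then a random $k$-star is matched with probability at most $k^2m^2\delta$.*

*(ii) For every $X:V\to[0,1]$, we have $\mathbb E\prod_iX(v_i)\ge(\mathbb E_vX(v))^k$.*

*Proof.* For (i), give each $v$ a random selected label. Independently, give each $w$ the image of a random selected label along a random edge at $w$. Use arbitrary labels when none is selected. The expected fraction of satisfied edges is at least $m^{-2}$ times the probability that positions $1$ and $2$ match. A union bound over pairs of positions gives the claim.

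For (ii), the left side equals $\mathbb E_w(\mathbb E[X(v_1)\mid w])^k$, and Jensen's inequality applies. ∎

### 3.2 The construction for $a\ge b>1$

**Parameters.** A triple $(d,k,Q)$ is *admissible* if:

- $d$ is rational and $\phi(b)\le d<a$;
- $Q\ge a$ is a power of two;
- $k$ is an integer with $2\le k\le(1-1/b)Q$.

Such triples exist because $\phi(b)<b\le a$. Define
$$y=\frac kQ,\qquad t_0=Q\big(1-(1-y)^{1/k}\big),\qquad\Lambda=\frac1{y(1-t_0/Q)^{k-1}},\qquad M=\lceil\Lambda\rceil,\qquad s=2kQ.$$
The function $t\mapsto\max\{0,1-t/Q\}^k$ is convex. At $t_0$ it has value $1-y$ and slope $-1/\Lambda$. Hence
$$\max\{0,1-t/Q\}^k\ge1-y-(t-t_0)/\Lambda\qquad\text{for all }t.\tag{3.1}$$
The following constants are needed for Section 4:
$$\eta=\frac{a-d}{4akM},\qquad\kappa=\frac\eta{Q^s},\qquad L=\frac s{\kappa^2},\qquad N=\Big\lceil\frac{2L}\eta\Big\rceil,\qquad\gamma=\frac1{N^2}.$$
Note that $k^2\gamma\le\eta$.

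**Elements.** Let $G$ be a $\gamma$-smooth game. A *block* is a $k$-star together with a *color* $j\in[Q]$. Let $\mathcal B$ be a multiset of blocks whose uniform distribution is that of a random star with an independent uniform color. A multiset of size $Q(|E|!)^k$ suffices.

Let $\Omega$ be a multiset of vectors in $[Q]^\Gamma$ whose coordinates are uniform and $2s$-wise independent. One of size polynomial in $|\Gamma|$ is obtained as follows. Evaluate all polynomials of degree below $2s$ over a binary field with at least $\max\{|\Gamma|,Q\}$ elements, and keep $\log_2Q$ bits of each value. Repeat all vectors equally often, so that $|\Omega|>\max\{Mn,2^{(N+2Q)n}\}$.

Put $n_0=|\mathcal B||\Omega|$. For each $(B,\omega)\in\mathcal B\times\Omega$, the ground set has one *light* element and $n_0+1$ *heavy* elements.

**Sets.** There are four kinds of sets.

1. For $v\in V$ and $\ell\in\Sigma_v$, the *label set* $A(v,\ell)$ costs $1/n$. Consider any block $B$ and position $i$ with $v_i=v$, and put $g=f_{e_i}(\ell)$. The set contains the light element of $(B,\omega)$ when $\omega_g=i$. It contains the heavy elements of $(B,\omega)$ when $\min\{\omega_g,k\}=i$.
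2. For $v\in V$ and $j\in[Q]$, the *decoy* $D(v,j)$ costs $d/(Qn)$. It consists of all heavy elements of the blocks of color $j$ in which $v$ appears.
3. For $v\in V$ and $j\in[Q]$, the *filler* $Y(v,j)$ costs $1/n$. It consists of all light elements of the same blocks.
4. Each light element forms a *singleton* of cost $M/n_0<1/n$.

For fixed parameters, the system can be built in time $f(|E|)\cdot|G|^{O(1)}$. The family of Theorem 1 consists of these systems, for all admissible triples and all games of the required smoothness, together with their images under cost caps.

The decoys and fillers of $v$ have total cost $(d+Q)/n\le2Q/n$, and together they cover every label set of $v$. Any collection can therefore be made *lean*, meaning that it has at most $2Q$ label sets per vertex, without increasing its cost or uncovering an element.

### 3.3 Establishing the gap

**Lemma 9.** *If $G$ has value $1$, some collection of cost $1$ covers all heavy elements and a $y$ fraction of the light ones.*

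*If $G$ has value at most $\delta$, put $\zeta=4k^2Q^2\delta$. Every collection $\mathcal F$ that covers all heavy elements and misses a fraction $z$ of the light ones satisfies*
$$c(\mathcal F)+\Lambda\big(z-(1-y)\big)\ge d+t_0-d\zeta^{1/k}-\Lambda\zeta.\tag{3.2}$$

*Proof.* In the first case, take the $n$ label sets of a satisfying assignment. In each block, all $k$ positions project to the same $g$. Every heavy element is covered, and a light element is covered exactly when $\omega_g\le k$.

In the second case, we may assume that $\mathcal F$ is lean. Regard the labels of its label sets as selected. By Lemma 8(i), at most a $\zeta$ fraction of the blocks are matched. In an unmatched block, the selected labels project to at most $s$ coordinates, and each of these is used by a single position.

Since $k\ge2$ and these coordinates are independent, every unmatched block has heavy elements outside all selected label sets. Such a block must be covered by a decoy. Suppose that $\mathcal F$ omits a fraction $x$ of all decoys. Apply Lemma 8(ii) to each color, and Jensen's inequality over the colors. This shows that at least an $x^k$ fraction of the blocks meet no decoy of $\mathcal F$. Hence $x^k\le\zeta$, and the decoys in $\mathcal F$ cost at least $d(1-\zeta^{1/k})$.

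Let $t$ be the total cost of the label sets and fillers in $\mathcal F$, and let $\sigma$ be the cost of its singletons. Let $n_v$ be the number of selected labels of $v$. Define $X(v,j)=0$ if $Y(v,j)\in\mathcal F$, and $X(v,j)=(1-1/Q)^{n_v}$ otherwise. Since
$$X(v,j)\ge1-n_v/Q-\mathbf 1[Y(v,j)\in\mathcal F],$$
the mean of $X$ is at least $1-t/Q$.

In an unmatched block of color $j$, the label sets and fillers miss at least a $\prod_iX(v_i,j)$ fraction of the light elements. The singletons cover a fraction $\sigma/M\le\sigma/\Lambda$ of all light elements. Using Lemma 8(ii) as before, and then (3.1), we get
$$z\ge\max\{0,1-t/Q\}^k-\zeta-\sigma/\Lambda\ge1-y-(t+\sigma-t_0)/\Lambda-\zeta.$$
Rearranging and adding the cost of the decoys yields (3.2). ∎

We can now prove the hardness assertions of Theorem 1. Fix $\rho<a+\phi(b)$, which we may take to be rational and at least $1$. When $k=\lfloor(1-1/b)Q\rfloor$ and $Q\to\infty$, we have $t_0\to\phi(b)$. There is thus an admissible triple with $d+t_0>\rho$. Choose $\delta$ so small that the right side of (3.2), denoted by $\rho'$, exceeds $\rho$.

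For partial cover, use unit profits and allow $(1-y)n_0$ uncovered elements. Heavy elements come in groups of $n_0+1$ that lie in the same sets, so a feasible solution covers all of them and has $z\le1-y$. By Lemma 9, the optimum is at most $1$ in the first case and at least $\rho'$ in the second. A $\rho$-approximation would contradict Lemma 7.

For LMP algorithms, choose a rational $\lambda>0$ with $|\rho\lambda-\Lambda|<\rho'-\rho$. Give each light element the penalty $\lambda/n_0$, and each heavy element the penalty $2+\lambda$. If $G$ has value $1$, then $\mathrm{OPT}(\pi)\le1+\lambda(1-y)$. The output $\mathcal F$ of a $\rho$-LMP algorithm then covers all heavy elements and satisfies
$$c(\mathcal F)+\rho\lambda\big(z-(1-y)\big)\le\rho.$$
If $G$ has value at most $\delta$, no such collection exists, by (3.2) and $|z-(1-y)|\le1$. This again contradicts Lemma 7.

### 3.4 The construction for $b=1$

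The systems for Theorem 3 are simpler. They depend on a game $G$, a rational $0<d<r$, and a positive integer $m$. Put $\theta=(r-d)/(rn)$.

The blocks are now 2-stars without colors, again listed with repetitions, and $\Omega\subseteq\{1,2\}^\Gamma$ is a $2m$-wise independent multiset. There is one *private* element for every pair $(v,\ell)$. Each $(B,\omega)$ has a group of heavy elements, whose size exceeds both the number of private elements and $2^{(r+1)/\theta+n+1}$. The sets are as follows.

1. The label set $A(v,\ell)$ costs $1/n$ and contains the private element of $(v,\ell)$. It also contains the heavy elements of $(B,\omega)$ whenever $v_i=v$ and $\omega_{f_{e_i}(\ell)}=i$ for some position $i$.
2. The decoy $D(v)$ costs $d/n$ and consists of all heavy elements of the blocks in which $v$ appears.
3. The entire ground set $U$ is a set of cost $r+1$.

Use unit profits, and let $P$ be the number of heavy elements plus $n$.

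**Lemma 10.** *If $G$ has value $1$, the optimum is at most $1$. If $G$ has value at most $\delta$, the optimum is at least $1+d\big(1-\frac{r+1}m-2m\sqrt\delta\big)$.*

*Proof.* The label sets of a satisfying assignment are feasible, which gives the first claim.

For the second, it suffices to consider a feasible $\mathcal F$ of cost below $r+1$. It does not contain $U$, and it covers all heavy elements and at least $n$ private ones. Its label sets therefore cost at least $1$. At most an $(r+1)/m$ fraction of the vertices have more than $m$ label sets in $\mathcal F$.

Let $V'$ consist of the vertices with at most $m$ label sets and no decoy in $\mathcal F$, and let $x=|V'|/n$. Select the labels used by $\mathcal F$ at the vertices of $V'$ only. Every block with both vertices in $V'$ must be matched, as otherwise some of its heavy elements are uncovered. Lemma 8 gives $x^2\le4m^2\delta$. Hence $\mathcal F$ contains at least a $1-\frac{r+1}m-2m\sqrt\delta$ fraction of the decoys. ∎

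Given $\rho<r+1$, choose $d$ close to $r$, then $m$ large, and then $\delta$ small. Lemmas 7 and 10 prove the hardness assertion of Theorem 3.

## 4 Prize-Collecting Algorithms

### 4.1 An $(a,b)$-algorithm for the systems of Subsection 3.2

A cost cap of at least $1/n$ deletes nothing. A smaller cap leaves at most the decoys and singletons. In that case we find an optimal solution by trying all subsets of the remaining decoys, of which there are at most $2^{Qn}\le|\Omega|$, and treating each light element separately. We may thus assume that all sets are present.

**Removing the singletons.** Given $\pi$, define $h_B:\Omega\to[0,1]$ for each block $B$ by
$$h_B(\omega)=\min\Big\{1,\ \frac{n_0}M\,\pi(\text{light element of }(B,\omega))\Big\}.$$
For a collection $\mathcal F$ without singletons, let $\Pi_1(\mathcal F)$ be the penalty of the heavy elements it misses, and let
$$\Pi_2(\mathcal F)=M\cdot\mathbb E_B\mathbb E_\omega\big[h_B(\omega)\,\mathbf 1[\mathcal F\text{ misses the light element of }(B,\omega)]\big].$$
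Thus, $\Pi_2$ charges each missed light element the smaller of its penalty and the cost of its singleton. It follows that $\mathrm{OPT}(\pi)=\min_{\mathcal F}(c(\mathcal F)+\Pi_1(\mathcal F)+\Pi_2(\mathcal F))$. Put
$$\Psi(\mathcal F)=\frac{c(\mathcal F)}a+\frac{\Pi_1(\mathcal F)+\Pi_2(\mathcal F)}b.$$
Suppose that we add to $\mathcal F$ the singletons of the missed light elements whose penalty exceeds $M/n_0$. Since $a\ge b$, the resulting cost $C$ and penalty $\Pi$ satisfy $C/a+\Pi/b\le\Psi(\mathcal F)$. It therefore suffices to find $\mathcal F$ with $\Psi(\mathcal F)\le\mathrm{OPT}(\pi)$.

**The labels revealed by the penalties.** Identify $[Q]$ with $\mathbb F_2^{\log_2Q}$. The characters of $[Q]^\Gamma$ are the functions $\chi_\alpha(\omega)=(-1)^{\langle\alpha,\omega\rangle}$, and the *support* of $\chi_\alpha$ is $\{g:\alpha_g\neq0\}$. By $2s$-wise independence, the characters with support of size at most $s$ are orthonormal on $\Omega$.

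Let $J_B\subseteq\Gamma$ be the union of the supports of those among them that satisfy $|\mathbb E_\omega[h_B\chi_\alpha]|\ge\kappa$. Bessel's inequality gives $|J_B|\le s/\kappa^2=L$.

**Lemma 11.** *Let $u:[Q]^\Gamma\to[0,1]$ depend on at most $s$ coordinates, and let $\bar u$ be obtained by averaging $u$ over the coordinates outside $J_B$. Then $|\mathbb E_\omega[h_Bu]-\mathbb E_\omega[h_B\bar u]|\le\eta$.*

*Proof.* The difference $u-\bar u$ is a combination of at most $Q^s$ characters, with coefficients of absolute value at most $1$. Each has a support of size at most $s$ that is not contained in $J_B$. Each therefore contributes less than $\kappa=\eta/Q^s$. ∎

An *occurrence* of $v$ is a pair $(B,i)$ with $v_i=v$. Every vertex has $k|\mathcal B|/n$ occurrences. A label $\ell\in\Sigma_v$ is *listed* if $f_{e_i}(\ell)\in J_B$ for more than an $\eta$ fraction of the occurrences of $v$.

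**Lemma 12.** *Each vertex has fewer than $N$ listed labels.*

*Proof.* Suppose that $v$ has $N$ listed labels, and pick a random occurrence of $v$. The expected number of these labels that project into $J_B$ exceeds $N\eta\ge2L$. However, this number is always at most $|J_B|$ plus the number of pairs among them with equal images. By smoothness, its expectation is at most $L+\binom N2\gamma<L+1\le2L$, a contradiction. ∎

The algorithm is described in Figure 1.

> 1. Compute $J_B$ for every block, and determine the listed labels.
> 2. Among all collections of decoys, fillers and label sets of listed labels, find one that minimizes $\Psi$.
> 3. Add the singleton of every missed light element whose penalty exceeds $M/n_0$.
>
> **Figure 1:** The $(a,b)$-algorithm

By orthonormality, step 1 examines at most $|\Omega|$ characters per block. By Lemma 12, step 2 examines at most $2^{(N+2Q)n}\le|\Omega|$ collections. The running time is thus bounded by one polynomial for the entire family. The next lemma completes the proof of Theorem 1.

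**Lemma 13.** *Some collection examined in step 2 satisfies $\Psi\le\mathrm{OPT}(\pi)$.*

*Proof.* Let $\mathcal F^*$ be a lean collection without singletons that minimizes $c+\Pi_1+\Pi_2$. Suppose that it uses $l_v$ listed and $m_v$ unlisted labels of $v$, and put $m=\sum_vm_v$. Write $T=T(y)$. Since $y\le1-1/b$, we have
$$1\le T\le\phi(b)\le d\qquad\text{and}\qquad yT\le\ln b.$$
Define $\beta_v=(T-1)l_v+T\max\{0,m_v-1\}$. We construct a random collection $\mathcal F$ in three steps.

1. Let $\mathcal F^\circ$ be $\mathcal F^*$ without the label sets of unlisted labels.
2. Add all $Q$ decoys of every vertex with $m_v\ge1$.
3. Add each filler $Y(v,j)$ independently with probability $1-\exp(-\beta_v/Q)$.

Every outcome is examined by the algorithm. We show that $\mathbb E[\Psi(\mathcal F)]\le\mathrm{OPT}(\pi)$.

*Cost and heavy elements.* The retained label sets and the added sets of $v$ have expected cost at most
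$$\frac{l_v+d\cdot\mathbf 1[m_v\ge1]+\beta_v}n\le\frac{d(l_v+m_v)}n.$$
Consequently,
$$\frac{\mathbb E[c(\mathcal F)]}a\le c(\mathcal F^*)-\frac{a-d}a\cdot\frac mn.\tag{4.1}$$
The added decoys cover all heavy elements of the discarded sets, so $\Pi_1(\mathcal F)\le\Pi_1(\mathcal F^*)$.

*Exceptional blocks.* Call a block *touched* if it contains a vertex with $m_v\ge1$. At most a $km/n$ fraction of the blocks are touched. In the other blocks, $\mathcal F$ covers everything that $\mathcal F^*$ does.

A touched block $B$ is *bad* if it contains a repeated vertex, or if an unlisted label used by $\mathcal F^*$ at one of its positions projects into $J_B$. Each unlisted label projects into $J_B$ in at most an $\eta$ fraction of the occurrences of its vertex. By the second smoothness condition, at most a $k^2\gamma\le\eta$ fraction of the occurrences of any vertex lie in blocks with a repeated vertex. Hence at most a $2k\eta m/n$ fraction of the blocks are bad.

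*The remaining touched blocks.* Fix a touched block $B$ that is not bad. Let $u^*(\omega)$ and $u^\circ(\omega)$ indicate that its light element is missed by $\mathcal F^*$ and by $\mathcal F^\circ$, respectively. As its vertices are distinct, the probability that no added filler covers the block is $q=\exp(-\sum_i\beta_{v_i}/Q)$. We claim that
$$q\cdot\mathbb E_\omega[h_Bu^\circ]\le b\big(\mathbb E_\omega[h_Bu^*]+2\eta\big).\tag{4.2}$$

This is trivial if a filler in $\mathcal F^*$ covers the block. Otherwise, let $I_g^*\subseteq[k]$ be the set of positions at which a label used by $\mathcal F^*$ projects to $g$, and define $I_g^\circ\subseteq I_g^*$ likewise. Then
$$u^*(\omega)=\prod_g\mathbf 1[\omega_g\notin I_g^*],\qquad u^\circ(\omega)=\prod_g\mathbf 1[\omega_g\notin I_g^\circ].$$
Both functions depend on at most $s$ coordinates, since $\mathcal F^*$ is lean. For $g\in J_B$ we have $I_g^\circ=I_g^*$, since $B$ is not bad. Averaging over the coordinates outside $J_B$ therefore gives $\bar u^\circ=R\bar u^*$, where
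$$R=\prod_g\frac{1-|I_g^\circ|/Q}{1-|I_g^*|/Q}.$$
Now $|I_g^*|/Q\le y$, so the monotonicity of $T(\cdot)$ gives $-\ln(1-|I_g^*|/Q)\le T|I_g^*|/Q$. Also, $\ln(1-|I_g^\circ|/Q)\le-|I_g^\circ|/Q$. Hence
$$
\begin{aligned}
\ln R&\le\frac1Q\sum_g\big((T-1)|I_g^\circ|+T|I_g^*\setminus I_g^\circ|\big)\\
&\le\frac1Q\sum_{i=1}^k\big((T-1)l_{v_i}+Tm_{v_i}\big)\\
&\le\frac1Q\sum_{i=1}^k\beta_{v_i}+yT.
\end{aligned}
$$
It follows that $qR\le b$. Two applications of Lemma 11 yield
$$q\,\mathbb E[h_Bu^\circ]\le qR\,\mathbb E[h_B\bar u^*]+\eta\le b\big(\mathbb E[h_Bu^*]+\eta\big)+\eta,$$
which implies (4.2).

*Summing up.* Use (4.2) for the touched blocks that are not bad, and $h_B\le1$ for the bad ones. We obtain
$$\frac{\mathbb E[\Pi_2(\mathcal F)]}b\le\Pi_2(\mathcal F^*)+M\Big(2\eta\cdot\frac{km}n+\frac{2k\eta m}n\Big)=\Pi_2(\mathcal F^*)+\frac{a-d}a\cdot\frac mn.$$
The last term cancels the saving in (4.1). Therefore,
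$$\mathbb E[\Psi(\mathcal F)]\le c(\mathcal F^*)+\Pi_1(\mathcal F^*)+\Pi_2(\mathcal F^*)=\mathrm{OPT}(\pi).\qquad∎$$

### 4.2 An $r$-LMP algorithm for the systems of Subsection 3.4

Here a label is *listed* if its private element has a penalty of at least $\theta=(r-d)/(rn)$. If at least $(r+1)/\theta$ labels are listed, we return $\{U\}$. Otherwise, we examine all collections formed from $U$, the decoys and the label sets of listed labels, and return one that minimizes $c(\mathcal F)/r+\pi(\mathrm{unc}(\mathcal F))$. There are fewer such collections than elements, so the running time is polynomial. The next lemma completes the proof of Theorem 3.

**Lemma 14.** *This algorithm is $r$-LMP.*

*Proof.* A solution that avoids $U$ pays at least $\min\{\theta,1/n\}=\theta$ for each listed label, either as a penalty or as the cost of its label set. In the first case, $\{U\}$ is therefore optimal.

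In the second case, take an optimal solution and replace each label set $A(v,\ell)$ of an unlisted label by $D(v)$. Only the private element of $(v,\ell)$ can become uncovered. The replacement thus contributes at most $d/(rn)+\theta=1/n$ to $c(\mathcal F)/r+\pi(\mathrm{unc}(\mathcal F))$, which is what the removed set contributed to $\mathrm{OPT}(\pi)$. All other sets and penalties contribute no more than they did to $\mathrm{OPT}(\pi)$. ∎

## 5 Concluding Remarks

**Weaker assumptions.** We use ETH only through the parameterized inapproximability of binary CSPs [7], so the lower bounds hold whenever that statement does. The parameterized setting is what makes the exhaustive searches of Section 4 run in polynomial time. We do not know whether Theorems 1 and 3 follow from $\mathrm P\ne\mathrm{NP}$.

**Deleting arbitrary sets.** The family of Theorem 1 supports the preprocessing of [12], since it is closed under cost caps and elements can be removed by giving them zero penalties. Its prize-collecting algorithm does rely on the decoys. It remains open whether the factor $r+\phi(r)$ can be improved when the subroutine works for every subfamily of the sets.

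**Larger losses on the penalties.** Theorem 2 holds for all $a,b\ge1$, whereas our lower bounds cover $1\le b\le a$. It would be interesting to decide whether $a+\phi(b)$ is also optimal when $b>a$.

## References

[1] A. A. Ageev and M. I. Sviridenko. Pipage rounding: A new method of constructing algorithms with proven performance guarantee. *Journal of Combinatorial Optimization*, 8(3):307–328, 2004.

[2] R. Carr and S. Vempala. Randomized metarounding. *Random Structures and Algorithms*, 20(3):343–352, 2002.

[3] C. Chekuri, K. Quanrud, and Z. Zhang. On approximating partial set cover and generalizations. arXiv:1907.04413, 2019.

[4] F. A. Chudak, T. Roughgarden, and D. P. Williamson. Approximate $k$-MSTs and $k$-Steiner trees via the primal-dual method and Lagrangean relaxation. *Mathematical Programming*, 100(2):411–421, 2004.

[5] U. Feige. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*, 45(4):634–652, 1998.

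[6] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[7] V. Guruswami, B. Lin, X. Ren, Y. Sun, and K. Wu. Parameterized inapproximability hypothesis under ETH. In *Proceedings of STOC*, 2024. arXiv:2311.16587.

[8] J. Håstad. Some optimal inapproximability results. *Journal of the ACM*, 48(4):798–859, 2001.

[9] T. Inamdar and K. Varadarajan. On partial covering for geometric set systems. In *Proceedings of SoCG*, 2018. arXiv:1711.04882.

[10] S. Khot. Hardness results for coloring 3-colorable 3-uniform hypergraphs. In *Proceedings of FOCS*, 2002.

[11] J. Könemann, N. Olver, K. Pashkovich, R. Ravi, C. Swamy, and J. Vygen. On the integrality gap of the prize-collecting Steiner forest LP. In *Proceedings of APPROX*, 2017. arXiv:1706.06565.

[12] J. Könemann, O. Parekh, and D. Segev. A unified approach to approximating partial covering problems. *Algorithmica*, 59(4):489–509, 2011. Extended abstract in *Proceedings of ESA*, 2006.

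[13] C. Lund and M. Yannakakis. On the hardness of approximating minimization problems. *Journal of the ACM*, 41(5):960–981, 1994.

[14] P. Manurangsi. Tight running time lower bounds for strong inapproximability of maximum $k$-coverage, unique set cover and related problems (via $t$-wise agreement testing theorem). In *Proceedings of SODA*, 2020.

[15] J. Mestre. Lagrangian relaxation and partial cover. In *Proceedings of STACS*, pages 539–550, 2008. arXiv:0712.3936.

[16] A. Rao. Parallel repetition in projection games and a concentration bound. *SIAM Journal on Computing*, 40(6):1871–1891, 2011.
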